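# A subquadratic inner-outer method for sparse M-matrix quasi-complementarity problems with coupled polyhedral obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Shen, Yang and Shi [28] accelerated an inner-outer iteration for the large sparse quasi-complementarity problem (QCP) by means of two positive diagonal matrices. Their theory for $H_+$-matrices requires each component of the obstacle to depend on one unknown only. We study the cost of solving the QCP when the obstacle couples the unknowns. We assume that both sides of the complementarity condition are componentwise minima of affine functions, and that every choice of one affine piece per component gives a nonsingular $M$-matrix. Let there be $N$ pieces with $m$ nonzero coefficients in all, and let $\kappa$ bound the data and the inverses of these matrices. We give a randomized method that reaches accuracy $\varepsilon$ in $O(mN^{0.95}\log^{O(1)}(N\kappa/\varepsilon))$ arithmetic operations. For $n$ unknowns, $m=O(n)$ and polynomially bounded $\kappa/\varepsilon$, this is $n^{1.95}$ up to logarithmic factors, for every sparsity pattern. To our knowledge, no subquadratic bound was known. As a consequence, sparse discounted Markov decision problems can be solved within the same bound, with polylogarithmic dependence on the horizon and the accuracy. The proof rests on a localization theorem for the diagonally scaled inner system.

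**Keywords:** quasi-complementarity problem; $M$-matrix; inner-outer iteration; matrix splitting; Markov decision problem; complexity

**Mathematics Subject Classification:** 65F10, 65Y20, 90C33, 90C40

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and mappings $\Phi,\Psi:\mathbb R^n\to\mathbb R^n$, the quasi-complementarity problem (QCP) asks for $z\in\mathbb R^n$ with

$$w=Az+q+\Psi(z)\ge0,\qquad z-\Phi(z)\ge0,\qquad w^T(z-\Phi(z))=0. \tag{1.1}$$

Inequalities between vectors are componentwise. We call $\Phi$ the obstacle, and write $Z$ for the set of vectors that satisfy the two inequalities.

For constant $\Phi$ and $\Psi=0$, (1.1) is a linear complementarity problem. In many applications, however, $\Phi_i$ depends on unknowns other than $z_i$. In impulse control [5], $\Phi_i(z)$ is the best value obtainable by jumping from state $i$ to another state. In a Markov decision problem, it is the best value obtainable from an alternative action.

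Wu and Guo [26] extended the modulus-based matrix splitting method of Bai [4] to (1.1), as an inner-outer iteration. Zhou, Shen, Yang and Shi [28] sought to reduce the total work by improving the inner iteration, and introduced two positive diagonal matrices for this purpose. Their theorem for $H_+$-matrices assumes $|\Phi(s)-\Phi(t)|\le l_1|s-t|$ componentwise, which forces $\Phi_i$ to depend on $z_i$ alone. Their theorems for positive definite matrices admit coupling under smallness conditions on norms. This leaves the question of how much work a large sparse QCP requires when it is coupled and ill-conditioned.

We consider the following class. Let each $\Phi_i$ and each $-\Psi_i$ be the maximum of finitely many given affine functions. Then $w_i$ and $z_i-\Phi_i(z)$ are minima of affine functions. List the pieces of both as $b_a^Tz+c_a$, $a\in\mathcal A_i$. The QCP becomes

$$\min_{a\in\mathcal A_i}\,(b_a^Tz+c_a)=0,\qquad i=1,\dots,n. \tag{1.2}$$

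Let $N=\sum_i|\mathcal A_i|$, let $B\in\mathbb R^{N\times n}$ have rows $b_a^T$, and let $m$ be its number of nonzero entries. Thus $Z=\{z: Bz+c\ge0\}$. A *representative matrix* is an $n\times n$ matrix whose $i$th row is some $b_a^T$ with $a\in\mathcal A_i$.

**Assumption 1.1.** A number $\kappa\ge2$ is given. The entries of $B$ and $c$ are at most $\kappa$ in absolute value. Every representative matrix is a nonsingular $M$-matrix whose inverse has $\infty$-norm at most $\kappa$.

This class contains all finite discounted Markov decision problems. The known bounds for it are of two kinds. Those for value iteration, its variance-reduced versions [18] and policy iteration [27] grow at least linearly with the horizon, which plays the role of $\kappa$. Those for linear programming methods [6, 9, 17, 20] are polylogarithmic in $\kappa$. These methods maintain dense matrices, and their bounds exceed $n^2$ even for $m=O(n)$, whatever the exponent of matrix multiplication may be. Faster methods are known under further structure, such as a fixed obstacle with a symmetric graph Laplacian [7], or generalized flow problems with two nonzero entries per row [12].

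Our main result, Theorem 3.3, is that under Assumption 1.1 a randomized method solves the QCP to accuracy $\varepsilon$ in

$$O\big(mN^{19/20}\log^{O(1)}(N\kappa/\varepsilon)\big)$$

arithmetic operations. No symmetry and no condition on the sparsity pattern are needed.

As in [28], the gain comes from the inner iteration and from two positive diagonal matrices. Our outer iteration, however, is a standard path-following scheme [23] applied to the least-element formulation [11], and it changes the diagonal matrices at every step. The new ingredient is Theorem 3.1. It shows that every block of the scaled inner matrix splits into a matrix of low rank and a matrix with small absolute column sums. We then recover such a splitting approximately from few matrix-vector products.

Several ideas are borrowed. Stopping random walks at a random set comes from work on undirected electrical networks [3, 14]. The entrywise bound in Theorem 3.1 is akin to the perturbation bounds for Markov chains in [22]. We also use fast $M$-matrix solvers [2, 8], leverage score sampling with decreasing regularization [19, 24], nested sketched preconditioners [13], recovery of large entries by hashing [10], and randomized low-rank approximation [16].

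Section 2 describes the method and Section 3 analyzes it. Section 4 gives two applications, and Section 5 concludes.

## 2. An inner-outer iteration method

Write $e=(1,\dots,1)^T$, and let $e_i$ be the $i$th unit vector. We first reduce the problem to two pieces per component.

**Lemma 2.1.** *Let Assumption 1.1 hold.*

1. *There is a vector $u$ with $0<u\le\kappa e$ and $Bu\ge e$.*
2. *The QCP has a unique solution $z^*$, and $z\ge z^*$ for all $z\in Z$.*
3. *In $O(m)$ operations one can form a problem (1.2) with $N-n$ unknowns, two pieces per component and $O(m)$ nonzero entries, which satisfies Assumption 1.1 with $2\kappa^2N$ in place of $\kappa$. Its unknowns include the original ones. Its solution restricts to $z^*$, and its feasible vectors restrict to vectors of $Z$.*

*Proof.* Choose a representative matrix $B'$ that maximizes $e^T(B')^{-1}e$, and set $u=(B')^{-1}e$. Suppose $b_a^Tu<1$ for some $a$. Substituting this row gives a representative matrix $B''$ with $B''u\le e$ and $B''u\ne e$. Then $(B'')^{-1}e\ge u$ and $(B'')^{-1}e\ne u$, contradicting maximality. This proves (1).

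For $a\in\mathcal A_i$, it follows that $1/\kappa\le b_{ai}\le\kappa$. Set $p_a=e_i-b_a/b_{ai}\ge0$ and $r_a=-c_a/b_{ai}$. Then $u_i-p_a^Tu\ge1/\kappa$. Hence

$$\mathcal F_i(z)=\max_{a\in\mathcal A_i}(p_a^Tz+r_a)$$

defines an isotone contraction in the norm $\max_i|z_i|/u_i$. Its fixed points are the solutions of (1.2), and $z\in Z$ means $z\ge\mathcal F(z)$. Iterating $\mathcal F$ proves (2).

For $\mathcal A_i=\{a_1,\dots,a_l\}$, introduce $z_{i,1}=z_i,z_{i,2},\dots,z_{i,l-1}$ and the equations

$$z_{i,j}=\max\{p_{a_j}^Tz+r_{a_j},\ z_{i,j+1}\},\qquad 1\le j<l,$$

where $z_{i,l}$ stands for $p_{a_l}^Tz+r_{a_l}$. Written in the form (1.2), the new rows have nonpositive off-diagonal entries, and the data are bounded by $\kappa^2$. Each new row has inner product at least $1$ with the positive vector $u'_{i,j}=2\kappa Nu_i-(j-1)$. So every new representative matrix is a nonsingular $M$-matrix with inverse norm at most $2\kappa^2N$. Eliminating the auxiliary unknowns gives the remaining assertions. $\square$

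The vector $u$ is used only in the analysis. Until Theorem 3.3, we assume two pieces per component and keep the letters $n,m,\kappa$ for the reduced problem. For a positive vector $x\in\mathbb R^{2n}$, write

$$B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\qquad X=\operatorname{diag}(x)=\begin{pmatrix}\Omega_1&0\\0&\Omega_2\end{pmatrix},$$

where $B_1,B_2$ are representative matrices. For example, if $\Psi=0$ and $\Phi(z)=Pz+p$, then $B_1=A$ and $B_2=I-P$.

**Method 2.1.** (The outer iteration)

**Step 1.** Given $\varepsilon\in(0,1)$, compute an approximation $x_1$ to $B_1^{-T}e$ with $x_1\ge e/(2\kappa)$ and $\|B_1^Tx_1-e\|_\infty\le1/4$. Set

$$x=\begin{pmatrix}x_1\\ e/(4n\kappa)\end{pmatrix},\quad z=0,\quad \mu=1,\quad c'=X^{-1}e,\quad \tau=\frac1{8\sqrt{2n}}.$$

**Step 2.** While $\mu<400n^2\kappa^2$, replace $\mu$ by $\mu/(1-\tau)$ and perform the update below.

**Step 3.** Set $c'=c$. While $\mu>\varepsilon/(10n)$, replace $\mu$ by $\mu/(1+\tau)$ and perform the update below. Return $z$.

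**Update.**

(1) Calculate $r=e-X(Bz+c')/\mu$.

(2) Let $h^*$ minimize $\|r-XBh\|_2$. By the inner iteration, find $h$ such that
$$\|XB(h-h^*)\|_2\le\xi. \tag{2.1}$$

(3) With $\rho=r-XBh$, replace $z$ by $z+\mu h$ and $x$ by $X(e+\rho)$.

The number of updates is known in advance and equals $J=O(\sqrt n\log(n\kappa/\varepsilon))$. We take $\xi=\varepsilon/(16Jn^2\kappa^2)$.

We shall show that the method maintains

$$x>0,\qquad \tfrac14e\le y:=B^Tx\le2e. \tag{2.2}$$

Under (2.2), $\|x\|_1\le x^TBu=y^Tu\le2n\kappa$. The matrix

$$L=\Omega_1B_1+\Omega_2B_2$$

has nonpositive off-diagonal entries, and its column sums are the entries of $y$. Thus $L$ is a nonsingular $M$-matrix with $\|L^{-1}\|_1\le4$. Define

$$T=XBL^{-1}\in\mathbb R^{2n\times n}.$$

Since $(I\ \ I)\,T=I$, we have

$$T^TT\succeq\tfrac12I,\qquad h^*=L^{-1}(T^TT)^{-1}T^Tr, \tag{2.3}$$

where $\succeq$ is the positive semidefinite order. The matrix $T$ is dense in general and is never formed.

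The inner iteration uses the parameters

$$\alpha=n^{1/10},\qquad\beta=n^{9/20},\qquad k=n^{11/20},$$

which satisfy

$$k/\alpha=\beta,\qquad k\beta=k\alpha^{9/2}=n,\qquad\alpha^3\le\beta,\qquad k^2\le\beta n. \tag{2.4}$$

It has three layers, which are specified in Section 3.2.

- (a) Precondition $T^TT$ by $T^TT+\beta^2I$. This takes about $\beta$ iterations.
- (b) Reduce systems with this preconditioner to systems involving about $k$ sampled rows and columns of $T$.
- (c) Split the sampled block into a sparse matrix, a matrix of rank about $\beta$, and a remainder of bounded norm. Use the first two parts as a preconditioner.

**Remark 2.1.** Inverting the sampled block as a dense matrix would cost about $k=n/\beta$ products with $T$, besides the $\beta$ products in layer (a). The best choice would then be $\beta=\sqrt n$, for a total cost of order $mn$. Layer (c) is what reduces the exponent.

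## 3. Convergence analysis

We count arithmetic operations on real numbers, including comparisons, square roots and random choices. Put $\nu=n\kappa/\xi$. The notation $\widetilde O$ hides fixed powers of $\log\nu$. A number or matrix is *moderate* if its norm has a known bound $\nu^{O(1)}$. *With high probability* means with failure probability at most $\nu^{-C}$, where the constant $C$ can be prescribed.

A moderate matrix $G$ is *available at cost $t$* if, for every prescribed constant $C$ and every vector $v$, one can compute $Gv$ and $G^Tv$ with error at most $\nu^{-C}\|v\|_2$, with high probability, in $\widetilde O(t)$ operations. The cost $t$ is always at least the dimensions of $G$. Any preprocessing may depend on $C$. Sums and products of a bounded number of available matrices are available. Our procedures are nested to a bounded depth, so the constants can be chosen from the outermost procedure inward.

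For $\lambda>0$, define

$$d_\lambda(G)=\sum_j\frac{\sigma_j(G)^2}{\sigma_j(G)^2+\lambda},$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Weyl's inequality $\sigma_{j+\operatorname{rank}G_1}(G_1+G_2)\le\sigma_j(G_2)$ gives

$$d_\lambda(G_1+G_2)\le\operatorname{rank}G_1+\|G_2\|_F^2/\lambda. \tag{3.1}$$

**Lemma 3.1.** [2, 8] *Let $G$ be a nonsingular $M$-matrix of order at most $n$ with at most $m$ nonzero entries. Let $K\ge\max\{\|G\|_2,\|G^{-1}\|_2\}$ and $\delta\in(0,1/2)$ be given. For any $f$, a randomized algorithm computes $v$ with $\|v-G^{-1}f\|_2\le\delta\|f\|_2$, with probability at least $1-\delta$, in $O(m\log^{O(1)}(nK/\delta))$ operations.*

**Lemma 3.2.** (Matrix Chernoff bound [25]) *Let $v_j\in\mathbb R^d$ be finitely many independent random vectors, and let $H_0\succeq0$ be fixed. Suppose that $H=H_0+\sum_j\mathbb E\,v_jv_j^T$ is positive definite and that $v_j^TH^{-1}v_j\le\delta$ always. Then*
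$$\tfrac12H\preceq H_0+\sum_jv_jv_j^T\preceq\tfrac32H$$
*with probability at least $1-2d\exp(-1/(12\delta))$.*

**Lemma 3.3.** [1] *Given $\nu^{O(1)}$ vectors, a suitably scaled matrix of independent random signs with $O(\log\nu)$ rows preserves all their squared lengths within a factor $2$, with high probability.*

The next lemma is a standard fact about inexact second-order iterations; see [15]. We include the proof because it controls the errors of the nested solves.

**Lemma 3.4.** *Let $H$ and $P$ be symmetric positive definite and moderate, with moderate inverses. Suppose that $P/K\preceq H\preceq P$ for a known moderate $K>1$. If $H$ and $P^{-1}$ are available at cost $t$, then $H^{-1}$ is available at cost $\sqrt K\,t$.*

*Proof.* Put $\varrho=(\sqrt K-1)/(\sqrt K+1)$ and $v_{-1}=v_0=0$, and iterate

$$v_{j+1}=v_j+(1+\varrho)^2P^{-1}(f-Hv_j)+\varrho^2(v_j-v_{j-1}).$$

If step $j$ is performed with error $\epsilon_j$, then $\Delta_j=v_j-H^{-1}f$ satisfies

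$$\Delta_{j+1}=2\varrho W\Delta_j-\varrho^2\Delta_{j-1}+\epsilon_j,\qquad 2\varrho W=(1+\varrho^2)I-(1+\varrho)^2P^{-1}H.$$

The matrix $W$ is self-adjoint in the $P$-inner product, with spectrum in $[-1,1]$. The recurrence is solved by the matrices $\varrho^jU_j(W)$, where $U_j$ is the Chebyshev polynomial of the second kind. Since $\|U_j(W)\|_P\le j+1$ and $\sum_j(j+1)\varrho^j\le K$, we obtain

$$\|\Delta_j\|_P\le(2j+1)\varrho^j\|\Delta_0\|_P+K\max_{i<j}\|\epsilon_i\|_P.$$

Compute the products with accuracy $\nu^{-C'}$ for a large constant $C'$. By induction, the iterates stay bounded by a moderate multiple of $\|f\|_2$. After $O(\sqrt K\log\nu)$ steps, both terms are as small as required. $\square$

### 3.1. The structure of the inner system

For $S\subseteq\{1,\dots,n\}$, let $G^S$ be the inverse of the principal submatrix of $L$ on the complement of $S$, padded with zeros to order $n$. Set

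$$T^S=XBG^S.$$

In particular, $T^\emptyset=T$.

**Theorem 3.1.** *Let Assumption 1.1 and (2.2) hold.*

1. *For every $S$, $\operatorname{rank}(T-T^S)\le|S|$, and all entries of $T^S$ lie in $[-1,1]$.*
2. *Fix $\mathcal K\subseteq\{1,\dots,n\}$. Let $S$ contain each element of $\mathcal K$ independently with probability $p>0$, and no other element. Put*
$$\Gamma_t=\sum_{i\in\mathcal K}\sum_{a\in\mathcal A_i}|T^S_{at}|.$$
*Then $\mathbb E\,\Gamma_t\le2/p$ for every $t$. For $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\max_t\Gamma_t\le5+\frac2p\log\frac{n^2}{\eta}.$$
3. *For every $\lambda\ge1$, $d_\lambda(T)\le3n/\sqrt\lambda$. Consequently $\sigma_j(T)\le6n/j$ for all $j$.*

*Proof.* The matrix $L(L^{-1}-G^S)=I-LG^S$ has nonzero rows only in $S$. This gives the rank bound.

We use two sign properties. First, if $v\ge0$ and $v_i=0$, then $b_a^Tv\le0$ for $a\in\mathcal A_i$. Second, the maximum principle holds: if $v\ge0$ on a set of indices and $Lv\ge0$ outside it, then $v\ge0$. The latter follows because the principal submatrices of $L$ are nonsingular $M$-matrices.

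Write $G=G^S$. The columns of $T^S$ indexed by $S$ vanish, so fix $t\notin S$ and put $v=Ge_t$. Then $v\ge0$, $v$ vanishes on $S$, and $(Lv)_j=\delta_{jt}$ for $j\notin S$. Also $T^S_{at}=x_ab_a^Tv$.

For $a\in\mathcal A_i$ with $i\in S$, this entry is nonpositive. Since $e^TLv=y^Tv\ge0$, it follows that

$$\sum_{i\in S}\sum_{a\in\mathcal A_i}|T^S_{at}|=-\sum_{i\in S}(Lv)_i=1-y^Tv\le1. \tag{3.2}$$

Now let $i\notin S$, and define

$$g=\frac{Ge_i}{G_{ii}},\qquad v'=v-G_{it}\,g,\qquad\pi_i(t)=\frac{G_{it}}{G_{ii}}.$$

The vector $u/u_i-g$ vanishes at $i$ and is nonnegative on $S$. Its image under $L$ is nonnegative outside $S\cup\{i\}$, because $Lu>0$. So it is nonnegative, and

$$b_a^Tg\ge b_a^Tu/u_i>0\qquad(a\in\mathcal A_i).$$

The vector $v'$ vanishes on $S\cup\{i\}$, and $Lv'\ge0$ outside this set. So $v'\ge0$, and $b_a^Tv'\le0$ for $a\in\mathcal A_i$. Consider the decomposition

$$T^S_{at}=G_{it}\,x_ab_a^Tg+x_ab_a^Tv'\qquad(a\in\mathcal A_i).$$

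The first terms are nonnegative, and their sum over $a$ is $G_{it}(Lg)_i=\pi_i(t)$. The second terms are nonpositive, and their sum is $(Lv')_i=\delta_{it}-\pi_i(t)$. Therefore

$$|T^S_{at}|\le\pi_i(t)\quad(a\in\mathcal A_i),\qquad\sum_{a\in\mathcal A_i}|T^S_{at}|\le2\pi_i(t). \tag{3.3}$$

We next interpret $\pi_i(t)$. Since the column sums of $L$ are positive, there is a Markov chain that moves from $j$ to $j'\ne j$ with probability $-L_{j'j}/L_{jj}$, and is killed with probability $y_j/L_{jj}>0$. The function $j\mapsto G_{ij}/G_{ii}$ equals $1$ at $i$ and $0$ on $S$. It is harmonic for this chain elsewhere, because $(GL)_{ij}=0$ for $j\notin S\cup\{i\}$. Hence $\pi_i(t)$ is the probability that the chain started at $t$ visits $i$ before entering $S$ or being killed. In particular, $\pi_i(t)\le1$. Together with (3.2) and (3.3), this proves (1).

For (2), run the chain from $t$ independently of $S$. List the distinct elements of $\mathcal K$ that it visits, in the order of their first visits. Let $\zeta$ be the length of the longest initial part of the list that avoids $S$. By (3.2) and (3.3),

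$$\Gamma_t\le1+2\,\mathbb E[\zeta\mid S]. \tag{3.4}$$

For a fixed trajectory, $\zeta\ge j$ requires $j$ specified elements of $\mathcal K$ to lie outside $S$. Thus $\Pr(\zeta\ge j)\le(1-p)^j$, and

$$\mathbb E\,\Gamma_t\le1+2(1-p)/p\le2/p.$$

Take $j=\lceil p^{-1}\log(n^2/\eta)\rceil$. Since $\zeta\le n$,

$$\mathbb E[\zeta\mid S]\le j+n\Pr(\zeta\ge j\mid S).$$

The last term has expectation at most $\eta/n$, so it exceeds $1$ with probability at most $\eta/n$. A union bound over $t$ and (3.4) finish the proof of (2).

For (3), take $\mathcal K=\{1,\dots,n\}$ and $p=\lambda^{-1/2}$. By (1), $\|T^S\|_F^2\le\sum_t\Gamma_t$. Taking expectations in (3.1) gives

$$d_\lambda(T)\le np+\frac{2n}{p\lambda}=\frac{3n}{\sqrt\lambda}.$$

If $\sigma_j(T)\ge1$, the choice $\lambda=\sigma_j(T)^2$ gives $j/2\le3n/\sigma_j(T)$. Otherwise the singular value bound is immediate. $\square$

**Remark 3.1.** These bounds do not involve $\kappa$, and the order $n/j$ cannot be improved. Let $Q$ be the cyclic shift and $\gamma=1-n^{-2}$. Take $B_1=I-\gamma Q$, $B_2=I-\gamma Q^T$ and $x=e/(2-2\gamma)$. Then $y=e$, and the singular values of $T$ are

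$$\frac{\sqrt2\,|1-\gamma\exp(\mathrm i\omega)|}{2-2\gamma\cos\omega},\qquad\omega=\frac{2\pi j}n.$$

For $1\le j\le n/4$, these are of order $n/j$.

### 3.2. The inner iteration

Assumption 1.1 and (2.2) remain in force. Since $0\le G^S\le L^{-1}$, Lemma 3.1 shows that $L^{-1}$, $T$ and every $T^S$ are available at cost $m$.

Call a matrix $G$ with $O(n)$ rows and columns *tractable* if it has two properties:

- $G$ is available at cost $m$.
- For each moderate $\lambda\ge\beta^2$, a preprocessing of $\widetilde O(\beta m)$ operations makes $(G^TG+\lambda I)^{-1}$ available at cost $m$, with high probability.

The identity

$$(GG^T+\lambda I)^{-1}=\lambda^{-1}\big(I-G(G^TG+\lambda I)^{-1}G^T\big) \tag{3.5}$$

shows that $G$ is tractable if and only if $G^T$ is.

A *sampling matrix* is a nonnegative diagonal matrix with $\widetilde O(k)$ nonzero entries, each at most $\sqrt\beta$.

**Lemma 3.5.** *Let $G$ have $O(n)$ rows and columns, be available at cost $m$, and satisfy $d_{\beta^2}(G)=\widetilde O(k)$. If $DG$ is tractable for every sampling matrix $D$, then $G$ is tractable.*

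*Proof.* Write $H_\lambda=G^TG+\lambda I$. If $\lambda\ge\|G\|_2^2$, Lemma 3.4 with $P=2\lambda I$ makes $H_\lambda^{-1}$ available at cost $m$. Any required value of $\lambda$ is reached from such a value by $O(\log\nu)$ halvings. Suppose, then, that $H_{2\lambda}^{-1}$ is available at cost $m$, where $\lambda\ge\beta^2$.

For the rows $g_a^T$ of $G$, put $\ell_a(\lambda)=g_a^TH_\lambda^{-1}g_a$. Then

$$\sum_a\ell_a(\lambda)=d_\lambda(G)=\widetilde O(k),\qquad\ell_a(2\lambda)\le\ell_a(\lambda)\le2\ell_a(2\lambda).$$

Moreover, $\ell_a(2\lambda)$ is the squared length of column $a$ of the available matrix

$$\begin{pmatrix}G\\ \sqrt{2\lambda}\,I\end{pmatrix}H_{2\lambda}^{-1}G^T.$$

By Lemma 3.3, $O(\log\nu)$ products with the transpose of this matrix give numbers $\tilde\ell_a$ such that

$$\ell_a(\lambda)\le\tilde\ell_a\le O(\ell_a(\lambda)+1/n).$$

Set $p_a=\min\{1,\ \beta^{-1}+C\tilde\ell_a\log\nu\}$ for a large constant $C$. Independently for each $a$, let $D_{aa}=p_a^{-1/2}$ with probability $p_a$, and $D_{aa}=0$ otherwise. Since $\sum_ap_a=\widetilde O(k)$, the matrix $D$ is a sampling matrix with high probability.

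Apply Lemma 3.2, placing $\lambda I$ and the rows with $p_a=1$ in the fixed part. With high probability,

$$\tfrac12H_\lambda\preceq(DG)^T(DG)+\lambda I\preceq\tfrac32H_\lambda.$$

Preprocess $DG$ for this $\lambda$ and apply Lemma 3.4 with $K=3$. This makes $H_\lambda^{-1}$ available at cost $m$. The new procedure calls only those for $G$ and $DG$, and not the one for $H_{2\lambda}^{-1}$. Hence the halvings do not increase the depth of nesting, and their total cost is $\widetilde O(\beta m)$. $\square$

**Lemma 3.6.** *For all sampling matrices $D_1$ and $D_2$, the matrix $D_1TD_2$ is tractable.*

*Proof.* This matrix is available at cost $m$. Fix $\lambda\ge\beta^2$ and put

$$F=\lambda^{-1/2}D_1TD_2.$$

Delete the rows and columns at which $D_1$ and $D_2$ vanish, leaving $\widetilde O(k)$ of each. It suffices to make $(I+F^TF)^{-1}$ available at cost $m$. All random assertions below hold with high probability.

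*Step 1: localization.* Let $\mathcal K$ be the set of those $i$ for which $\mathcal A_i$ contains a remaining row. Draw $S\subseteq\mathcal K$ as in Theorem 3.1, with $p=1/\alpha$. On the remaining rows and columns, define

$$M=\lambda^{-1/2}D_1T^SD_2.$$

The bound on the entries of sampling matrices gives $|M_{at}|\le|T^S_{at}|$. By Theorem 3.1 and (2.4),

$$\operatorname{rank}(F-M)\le|S|=\widetilde O(\beta),\qquad\max_t\sum_a|M_{at}|\le\Gamma, \tag{3.6}$$

for a known number $\Gamma=\widetilde O(\alpha)$. The matrix $M$ is available at cost $m$.

*Step 2: the sparse part.* Put $\theta=\alpha^{-2}$. Assign the rows independently and uniformly to $\lceil8\Gamma/\theta\rceil=\widetilde O(\alpha^3)$ groups. Compute the sum of the rows of each group by one product with $M^T$. Estimate $M_{at}$ by entry $t$ of the sum for the group that contains $a$.

By (3.6), the expected absolute error is at most $\theta/8$ if the products are exact. So the error is at most $\theta/2$ with probability at least $3/4$. Repeat $O(\log\nu)$ times and take medians. Allowing for the errors of the products, we obtain every entry of $M$ to within $\theta$. The cost is $\widetilde O(\alpha^3m+k^2)=\widetilde O(\beta m)$.

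Form $M'$ by keeping the estimates of absolute value greater than $2\theta$ and setting the others to zero. At a kept position, $|M_{at}|>\theta$. At any other position, $|M_{at}|\le3\theta$. Hence

$$|M'_{at}|\le2|M_{at}|,\qquad|M_{at}-M'_{at}|\le\min\{|M_{at}|,3\theta\}.$$

Since $\sum_{a,t}|M_{at}|=\widetilde O(k\alpha)$, the matrix $M'$ has $\widetilde O(k\alpha^3)$ nonzero entries, and

$$\|M-M'\|_F^2\le3\theta\sum_{a,t}|M_{at}|=\widetilde O(\beta). \tag{3.7}$$

At most $\widetilde O(k/\alpha)=\widetilde O(\beta)$ rows of $M'$ have absolute sum greater than $\alpha^2$. Set these rows to zero and call the result $M_0$. Then

$$\|M_0\|_2^2\le\|M_0\|_1\|M_0\|_\infty\le2\Gamma\alpha^2=\widetilde O(\alpha^3).$$

Let $H_0=I+M_0^TM_0$. By Lemma 3.4 with a scalar preconditioner, $H_0^{-1}$ is available at cost $\alpha^{3/2}\cdot k\alpha^3=n$.

*Step 3: the low-rank part.* Put

$$R=F-M_0=(F-M)+(M'-M_0)+(M-M').$$

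The first two summands have rank $\widetilde O(\beta)$. By (3.1) and (3.7), $d_1(R)\le d$ for a known number $d=\widetilde O(\beta)$ with $d\ge1$.

Take $l=\lceil Cd\log^2\nu\rceil$ independent vectors $\omega_j$ of random signs, where $C$ is a large constant. Let $Y$ have columns $v_j=R\omega_j/\sqrt l$. We claim that

$$I+YY^T\succeq\tfrac13H,\qquad H:=I+RR^T. \tag{3.8}$$

Indeed, $\|H^{-1/2}R\|_F^2=d_1(R)$. Hoeffding's inequality, applied to each coordinate of $H^{-1/2}R\omega_j$, gives $v_j^TH^{-1}v_j=O(d\log\nu/l)$ with high probability. Replace $v_j$ by zero when this bound fails. Since $v_j^TH^{-1}v_j\le\|\omega_j\|_2^2/l\le n/l$ always, the expectation of $I+\sum_jv_jv_j^T$ after the replacement is still at least $\frac23H$. Lemma 3.2 gives (3.8) for the truncated vectors, and hence for the original ones.

Set $V=R^TY(I+Y^TY)^{-1}$. Then $R-YV^T=(I+YY^T)^{-1}R$, so (3.8) implies

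$$\|R-YV^T\|_2\le\|(I+YY^T)^{-1/2}R\|_2\le\sqrt3.$$

Compute and store $Y$ and $V$. This takes $2l$ products with $R$ or $R^T$ and $\widetilde O(kl^2+l^3)$ further operations, hence $\widetilde O(\beta m)$ in all. The matrices involved are moderate and $I+Y^TY\succeq I$. So, with sufficiently accurate products, the stored matrices satisfy

$$\|F-\widehat F\|_2\le2,\qquad\widehat F:=M_0+YV^T. \tag{3.9}$$

*Step 4: the preconditioner.* Let $H_1=I+\widehat F^T\widehat F$. Then

$$H_1=H_0+U_1U_2^T,\qquad U_1=(M_0^TY\ \ \ V),\qquad U_2=(V\ \ \ \widehat F^TY).$$

The Woodbury formula reads

$$H_1^{-1}=H_0^{-1}-H_0^{-1}U_1\Theta^{-1}U_2^TH_0^{-1},\qquad\Theta=I+U_2^TH_0^{-1}U_1.$$

Here $\Theta^{-1}=I-U_2^TH_1^{-1}U_1$ is moderate. Therefore inverting a sufficiently accurate approximation to $\Theta$ gives $\Theta^{-1}$ to any prescribed accuracy $\nu^{-C}$.

Forming $U_1$, $U_2$ and $\Theta^{-1}$ costs $\widetilde O(ln+kl^2+l^3)=\widetilde O(\beta n)$. Afterwards $H_1^{-1}$ is available at cost $n$, because $kl+l^2=\widetilde O(n)$.

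Finally, (3.9) gives $\|Fv\|_2^2\le2\|\widehat Fv\|_2^2+8\|v\|_2^2$, and the same inequality with $F$ and $\widehat F$ exchanged. Hence

$$\tfrac19H_1\preceq I+F^TF\preceq9H_1.$$

Lemma 3.4 makes $(I+F^TF)^{-1}$ available at cost $m$. $\square$

**Theorem 3.2.** *Let Assumption 1.1 and (2.2) hold, with two pieces per component, and let $\|r\|_2\le1$. A vector $h$ satisfying (2.1) can be computed with probability at least $1-\xi$ in $O(mn^{9/20}\log^{O(1)}(n\kappa/\xi))$ operations.*

*Proof.* Fix a sampling matrix $D_1$. By Lemma 3.6 and (3.5), $D_2(D_1T)^T$ is tractable for every sampling matrix $D_2$. Since $(D_1T)^T$ has rank $\widetilde O(k)$, Lemma 3.5 shows that it is tractable. So is $D_1T$, by (3.5).

Theorem 3.1 gives $d_{\beta^2}(T)\le3k$. A second application of Lemma 3.5 shows that $T$ is tractable. By (2.3),

$$\frac{T^TT+\beta^2I}{1+2\beta^2}\preceq T^TT\preceq T^TT+\beta^2I.$$

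Lemma 3.4 now makes $(T^TT)^{-1}$ available at cost $\beta m$. We can therefore evaluate the formula for $h^*$ in (2.3) to accuracy $\nu^{-C}$ in $\widetilde O(\beta m)$ operations, preprocessing included. Since $XB$ is moderate, this gives (2.1). There are $\nu^{O(1)}$ random events in all, so a union bound gives the stated probability. $\square$

### 3.3. The outer iteration

**Theorem 3.3.** *Let the QCP (1.1) have the form (1.2), with $N$ pieces and $m$ nonzero coefficients, and let Assumption 1.1 hold. Given $\varepsilon\in(0,1)$, apply the reduction of Lemma 2.1 and then Method 2.1 with the inner iteration of Section 3.2. With probability at least $1-\varepsilon$, this produces a vector $z$ with*

$$z\in Z,\qquad z^*\le z\le z^*+\varepsilon e,$$

*in*

$$O\big(mN^{19/20}\log^{O(1)}(N\kappa/\varepsilon)\big)$$

*arithmetic operations.*

*Proof.* By Lemma 2.1, it suffices to treat two pieces per component, with $n$ in place of $N$ in the bound.

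We have $B_1^{-T}e\ge e/\kappa$, because the diagonal entries of $B_1$ are at most $\kappa$. So Lemma 3.1 carries out Step 1 with failure probability at most $\varepsilon/2$. The initial vectors satisfy

$$x\ge\frac e{4n\kappa},\qquad\tfrac12e\le B^Tx\le\tfrac32e,\qquad X(Bz+c')=\mu e.$$

Suppose that all inner solves succeed. We show by induction that (2.2) holds throughout, and that before each change of $\mu$,

$$\|X(Bz+c')/\mu-e\|_2\le\tfrac14. \tag{3.10}$$

A change of $\mu$ multiplies $1/\mu$ by $1\pm\tau$. After it,

$$\|r\|_2\le\frac{1+\tau}4+\tau\sqrt{2n}\le\frac{13}{32}.$$

Let $\rho^*=r-XBh^*$. Then $\|\rho^*\|_2\le\|r\|_2$ and $B^TX\rho^*=0$. By (2.1), $\|\rho\|_2\le13/32+\xi\le15/32$. In particular, the new vector $x^+=X(e+\rho)$ is positive.

The new vector $z^+$ satisfies $X(Bz^++c')/\mu=e-\rho$. Hence the components of $X^+(Bz^++c')/\mu$ are $1-\rho_a^2$, and

$$\|X^+(Bz^++c')/\mu-e\|_2\le\|\rho\|_2^2<0.22. \tag{3.11}$$

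Furthermore, $\|XB\|_2\le\kappa\sqrt n\,\|x\|_1\le2n^2\kappa^2$. Thus

$$\|B^Tx^+-B^Tx\|_\infty=\|B^TX(\rho-\rho^*)\|_\infty\le2n^2\kappa^2\xi\le\frac1{8J}.$$

The total change of $B^Tx$ is at most $1/8$ in each component, which preserves (2.2).

It remains to check the replacement of $c'$ by $c$ in Step 3. It increases the left side of (3.11) by at most

$$\frac{\|x\|_1\|c'-c\|_\infty}\mu\le\frac{2n\kappa\cdot5n\kappa}{400n^2\kappa^2}=\frac1{40}.$$

So (3.10) is preserved, and the induction is complete.

At termination, (3.10) gives $s:=Bz+c>0$. Hence $z\in Z$, and $z\ge z^*$ by Lemma 2.1. Since $Bz^*+c\ge0$,

$$\tfrac14\|z-z^*\|_1\le y^T(z-z^*)=x^Ts-x^T(Bz^*+c)\le x^Ts\le\tfrac52n\mu\le\frac\varepsilon4.$$

The total failure probability is at most $\varepsilon/2+J\xi\le\varepsilon$. There are $J=O(\sqrt n\log(n\kappa/\varepsilon))$ updates, and Theorem 3.2 bounds the cost of each. Since $\frac12+\frac9{20}=\frac{19}{20}$, the result follows. $\square$

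## 4. Applications

In this section, Theorem 3.3 is applied to two families of problems with coupled obstacles.

### 4.1. Example 1: discounted Markov decision problems

Let there be $n$ states and $N$ state-action pairs. Action $a$ has reward $r_a\in[-1,1]$ and transition distribution $P_a$, and $\gamma\in(0,1)$ is the discount factor. Let $m$ be the total number of nonzero transition probabilities. The optimal value satisfies

$$z_i^*=\max_{a\in\mathcal A_i}\,(r_a+\gamma P_a^Tz^*).$$

**Corollary 4.1.** *With probability at least $1-\varepsilon$, one can compute the optimal value to within $\varepsilon$, and a deterministic policy that is $\varepsilon$-optimal from every state, in*

$$O\Big(mN^{19/20}\log^{O(1)}\frac{2N}{(1-\gamma)\varepsilon}\Big)$$

*arithmetic operations.*

*Proof.* Duplicate an action at every state that has only one. Let one action per state define $Az+q$, let the others define $\Phi$, and take $\Psi=0$. The rows $b_a=e_i-\gamma P_a$ have sum $1-\gamma$, so Assumption 1.1 holds with $\kappa=2/(1-\gamma)$.

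Apply Theorem 3.3 with accuracy $\varepsilon'=(1-\gamma)\varepsilon$. Let $\pi$ be a policy that maximizes $r_a+\gamma P_a^Tz$ at each state. Since $z\ge z^*$,

$$r_\pi+\gamma P_\pi z\ge z^*\ge z-\varepsilon'e.$$

Hence the value of $\pi$ satisfies $(I-\gamma P_\pi)^{-1}r_\pi\ge z-\varepsilon e\ge z^*-\varepsilon e$. $\square$

### 4.2. Example 2: impulse control

Let $\Psi=0$, and let $A$ have nonpositive off-diagonal entries and satisfy $Ae\ge e/\kappa$, where $\kappa\ge2$. Suppose that the entries of $A$ and $q$ are at most $\kappa$ in absolute value. Let

$$\Phi_i(z)=\max_{j\in\mathcal J_i}\,(z_j-k_{ij}),\qquad1/\kappa\le k_{ij}\le\kappa,$$

where the $\mathcal J_i\subseteq\{1,\dots,n\}\setminus\{i\}$ are arbitrary nonempty sets. This obstacle is not a contraction in any norm, since $\Phi(z+te)=\Phi(z)+te$. Cycles of jumps also make some representative matrices singular.

**Corollary 4.2.** *This QCP has a unique solution. It can be computed to within $\varepsilon$ in the $\infty$-norm, with the probability and operation count of Theorem 3.3, where $N=n+\sum_i|\mathcal J_i|$.*

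*Proof.* Let $\mathcal R(z)$ be the vector of left sides of (1.2). Its components are concave. If $\mathcal R(z)<\mathcal R(z')$ in every component, then $z\le z'$. Otherwise, at an index $i$ where $z-z'$ has a positive maximum, we would have $b_a^T(z-z')\ge0$ for all $a\in\mathcal A_i$, and so $\mathcal R_i(z)\ge\mathcal R_i(z')$.

The vector $z^0=(\kappa^2+\kappa)e$ satisfies $\mathcal R(z^0)\ge e/\kappa$. Suppose that $z,z'\ge-\kappa^2e$ and that $\|\mathcal R(z)\|_\infty,\|\mathcal R(z')\|_\infty\le\vartheta$, where $0<\vartheta\le1/(3\kappa)$. With $t=3\kappa\vartheta$, concavity gives

$$\mathcal R((1-t)z'+tz^0)\ge2\vartheta e>\mathcal R(z).$$

Thus $z-z'\le t(z^0-z')$. By symmetry,

$$\|z-z'\|_\infty\le9\kappa^3\vartheta. \tag{4.1}$$

For $0<\eta\le1/(6\kappa^3)$, replace each piece $z_i-z_j+k_{ij}$ by $(1+\eta)z_i-z_j+k_{ij}$. All row sums are now at least $\eta$, so Assumption 1.1 holds with $1/\eta$ in place of $\kappa$. The solution $z^\eta$ of the new problem satisfies

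$$-\kappa^2e\le-A^{-1}q\le z^\eta\le z^0.$$

Consequently $\|\mathcal R(z^\eta)\|_\infty\le2\eta\kappa^2$. By (4.1), $z^\eta$ converges as $\eta\to0$ to a solution $z^*$, and $\|z^\eta-z^*\|_\infty\le18\eta\kappa^5$. Every solution is at least $-A^{-1}q$, so (4.1) also gives uniqueness. Take $\eta=\varepsilon/(36\kappa^5)$ and apply Theorem 3.3 with accuracy $\varepsilon/2$. $\square$

### 4.3. Discussions

Table 1 compares worst-case bounds for Example 1 when $m=O(n)$.

**Table 1.** Operation counts, omitting logarithmic factors.

| Method | Bound |
|---|---|
| Value iteration | $n/(1-\gamma)$ |
| Variance-reduced value iteration [18] | $n/(1-\gamma)^2$ |
| Interior point methods [6, 20] | $n^{2.5}$ |
| Interior point methods with fast matrix multiplication [9, 17] | exponent at least $\max\{\omega,\,2+1/18\}$ |
| Corollary 4.1 | $n^{1.95}$ |

Here $\omega$ is the exponent of matrix multiplication. The new bound is the smallest in the table when $1/(1-\gamma)=n^b$ for any fixed $b>0.95$. It does not use fast matrix multiplication.

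The result has three limitations. First, it is an asymptotic bound on arithmetic operations. We have not analyzed the bit complexity or performed numerical experiments. Second, our class does not contain that of [28], which allows smooth nonconvex mappings and off-diagonal entries of either sign. Third, the proof uses convexity of the obstacle. Allowing minima as well as maxima in $\Phi$ would include turn-based stochastic games; see [21, Section 1.2] for the state of that problem.

## 5. Conclusions

We have proved that a QCP with polyhedral nonlinearities and $M$-matrix representatives, as in Assumption 1.1, can be solved by a randomized method in $O(mN^{0.95}\log^{O(1)}(N\kappa/\varepsilon))$ arithmetic operations. For $m=O(n)$ and polynomially bounded $\kappa/\varepsilon$, this is subquadratic, however the obstacle couples the unknowns. The two diagonal matrices of the outer iteration make $L$ column diagonally dominant, and the entries of the inner matrix are then controlled by the hitting probabilities of a single Markov chain. The resulting singular value bound is sharp in order. We make no such claim for the exponent $0.95$, and leave open whether nearly linear work suffices.
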